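# THE LEAST DELAY OF A COIFLET

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coiflet allows samples of a smooth function to serve as scaling coefficients, except in a strip next to the boundary. The width of the strip is the *delay* of the coiflet, the distance from its centre of mass to the end of its support. We ask how small the delay at one end can be when no condition is placed on filter length or smoothness. We show that a real, compactly supported, orthonormal coiflet of order $R\ge2$ and delay $a$ exists if and only if an explicit Hankel matrix of Bernoulli polynomials is positive definite. As $R\to\infty$, the infimum of the admissible delays is $\frac{\sqrt3}{2}R-(1.068\ldots+o(1))R^{1/5}$. The second constant comes from the first pole of the tritronquée solution of the first Painlevé equation.

*Keywords:* Bernoulli polynomials; boundary interpolation; coiflets; group delay; Painlevé equation; Schur algorithm; vanishing moments

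2020 Mathematics Subject Classification: Primary 42C40; Secondary 30E05; 34M55; 65T60

## 1. Introduction

Wavelet methods for the regression model

$$Y_i=f(t_i)+\varepsilon_i,\qquad t_{i+1}-t_i=2^{-J},\tag{1}$$

usually begin by treating the observations as noisy scaling coefficients of $f$. Coiflets make this step accurate. Suppose that the scaling function $\phi$ is supported in $[0,\infty)$, has integral 1, and has vanishing moments of degrees $1,\dots,R-1$ about a point $a$. With $\phi_{Jl}(t)=2^{J/2}\phi(2^Jt-l)$ and $f$ smooth,

$$2^{J/2}\langle f,\phi_{Jl}\rangle=f\big((l+a)2^{-J}\big)+O(2^{-RJ}).\tag{2}$$

If $f$ is defined only to the right of 0, then (2) is available for $l\ge0$. The first sample that can be used directly therefore lies $a$ grid spacings from the boundary. We call $a$ the *delay*. When time is reversed, so that the boundary is the present, $a$ is the age of the most recent observation that can be read as a scaling coefficient.

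Johnstone and Silverman [10], extending [4], adapt coiflets to an interval and treat the remaining strip by preconditioning. Their coiflets are supported in $[-S+1,S]$ and centred at 0, so that $a=S-1$. They work with $R<S$, and convert the $a\ge R$ samples in the strip into $R$ boundary coefficients. The coiflets of Daubechies [6] have $a=R$ at their shorter end.

Must the strip be this wide? Orthonormality and the moment conditions leave more and more free parameters as the filter grows longer, so one might even hope for a bounded delay. We show that the infimum $a_R$ of the delays of real coiflets of order $R$ satisfies

$$a_R=\frac{\sqrt3}{2}R-(c_*+o(1))R^{1/5},\qquad c_*=1.068\ldots.\tag{3}$$

Thus the strip can be narrowed by about 13% at high orders, and no further. We derive (3) from an exact existence criterion, valid for every $R\ge2$ and every real $a$. The result concerns one end of the support. We give no bound on the length of the coiflets constructed and make no claim about their smoothness. The nonexistence statements hold whatever the length or smoothness.

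The centre of a coiflet has been used as a design parameter by Selesnick, Odegard and Burrus [14], Wei and Bovik [15], and Monzón, Beylkin and Hereman [13]. These authors fix the filter length and solve the resulting polynomial systems for particular orders. We know of no earlier characterization of the admissible delays at all orders, or of their growth with $R$. Bernoulli polynomials also occur as moments in Alpert's endpoint corrections to the trapezoidal rule [2], though with a different moment sequence from ours.

Section 2 states the criterion and proves its necessity. Section 3 constructs the filters. Section 4 turns the criterion into a nonlinear recursion and follows it until shortly before it breaks down. Section 5 locates the breakdown and proves (3).

## 2. Admissible delays

Let $m(z)=\sum_{k\ge0}m_kz^k$ be a real polynomial with

$$m(1)=1,\qquad |m(z)|^2+|m(-z)|^2=1\quad\text{for }|z|=1.\tag{4}$$

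Let $\phi$ solve $\phi(x)=2\sum m_k\phi(2x-k)$ with $\int\phi=1$, so that $\operatorname{supp}\phi\subset[0,\deg m]$, and let $\psi$ be the associated wavelet. We speak of a *coiflet of order $R$ and delay $a$* if the integer translates of $\phi$ are orthonormal, $\int(x-a)^r\phi=0$ for $1\le r<R$, and $\int x^r\psi=0$ for $0\le r<R$. Since $\hat\phi(2\theta)=m(e^{-i\theta})\hat\phi(\theta)$, the moment conditions are equivalent to

$$m(z)=z^a+O((z-1)^R),\qquad m(-z)=O((z-1)^R)\qquad\text{as }z\to1.\tag{5}$$

Orthonormality follows from (4) if $-1$ is the only zero of $m$ on the unit circle [5, Section 6.3].

Write $B_j$ for the Bernoulli polynomials, and define

$$H_n(a)=\left(\frac{2^{i+j+1}-1}{i+j+1}\,B_{i+j+1}(a)\right)_{0\le i,j<n}.\tag{6}$$

**Theorem 1.** *Let $R\ge2$, $n=\lfloor R/2\rfloor$ and $a\in\mathbb R$. A coiflet of order $R$ and delay $a$ exists if and only if $H_n(a)$ is positive definite. In that case its wavelet can be given any prescribed number $M\ge R$ of vanishing moments.*

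**Remark 1.** Put $c=(2a-1)^2$. Up to positive constants, the determinants of $H_1$, $H_2$ and $H_3$ are

$$2a-1,\qquad c^2-10c-3,\qquad (2a-1)(c^4-60c^3+846c^2-3820c-5607).$$

The admissible delays for $R=2,4,6$ are therefore $a>\frac12$, $a>2.104\ldots$ and $a>3.746\ldots$ respectively.

Conditions (4) and (5) form a boundary interpolation problem for a contractive vector function; see [3] for the general theory. We use a boundary form of the Schur algorithm, and include the details because we need its explicit formulae.

### 2.1. Pivots

Put $z=\{(1-s)/(1+s)\}^{1/2}$ near $s=0$, so that $s\mapsto-s$ corresponds to $z\mapsto1/z$. On $\mathbb C^3$ use the bilinear form

$$[x,y]=x_1y_3+x_3y_1-x_2y_2=x^\top\mathcal Jy.$$

A *germ of order $k$* will mean a real analytic vector function near 0 such that $[x(s),x(-s)]=0$ and $x(s)=cs^ke_1+O(s^{k+1})$, with $c\ne0$. Its *kernel* and *pivot* are

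$$K_x(s,t)=\frac{[x(s),x(t)]}{s+t},\qquad p=\lim_{s\to0}\frac{x_3(s)}{s\,x_1(s)}.$$

The kernel is a power series divisible by $(st)^k$, and its coefficient of $(st)^k$ is $c^2p$. Its *$n$-section* is the matrix of coefficients of $s^it^j$ for $0\le i,j<n$.

If $p\ne0$, let $\alpha=-\lim_{s\to0}x_2/x_3$ and define $x^+=G(s)x$ by

$$x_1^+=x_3,\qquad x_2^+=-x_2-\alpha x_3,\qquad x_3^+=x_1+\alpha x_2+\Big(\frac{\alpha^2}{2}-\frac1{ps}\Big)x_3.\tag{7}$$

The inverse map is

$$x_1=\Big(\frac{\alpha^2}2+\frac1{ps}\Big)x_1^++\alpha x_2^++x_3^+,\qquad x_2=-\alpha x_1^+-x_2^+,\qquad x_3=x_1^+.$$

For arbitrary vectors $x$ and $y$,

$$[G(s)x,G(t)y]=[x,y]-p^{-1}(s^{-1}+t^{-1})x_3y_3.\tag{8}$$

In particular $[x^+(s),x^+(-s)]=0$. Now $x_1^+$ has exact order $k+1$, while $x_2^+=O(s^{k+2})$ and $x_3^+=O(s^{k+1})$. The last identity then forces $x_3^+=O(s^{k+2})$. Hence $x^+$ is a germ of order $k+1$, and

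$$K_x(s,t)=K_{x^+}(s,t)+\frac1p\,\frac{x_3(s)}s\,\frac{x_3(t)}t.\tag{9}$$

Starting from a germ of order 0, we obtain germs $x^{(k)}$, pivots $p_k$ and matrices $G_k$, stopping if a pivot vanishes. By (9), the $(k+1)$-section of the original kernel is congruent to $\operatorname{diag}(p_0,\dots,p_k)$.

Our initial germs have the form

$$x=(1+f,\ \sqrt2\,g,\ 1-f),\qquad [x(s),x(t)]=2\{1-f(s)f(t)-g(s)g(t)\}.\tag{10}$$

Call $\mu(z)$ a *target* if it is real analytic near 1, with $\mu(1)=1$ and $\mu(z)\mu(1/z)=1$. The germ of $\mu$ is (10) with $f=\frac12\mu(1+z^{-1})$ and $g=\frac12\mu(1-z^{-1})$. Unless otherwise stated, the target is $z^a$.

**Proposition 1.** *The matrix $H_n(a)$ is positive definite if and only if $p_0,\dots,p_{n-1}>0$.*

*Proof.* Put $s=\tanh\sigma_1$, $t=\tanh\sigma_2$ and $\omega=\sigma_1+\sigma_2$. Then $z=e^{-\sigma_1}$, and (10) gives

$$K_x=2\cosh\sigma_1\cosh\sigma_2\;e^{(1-2a)\omega}\left\{\frac{2e^{2a\omega}}{e^{2\omega}-1}-\frac{e^{a\omega}}{e^\omega-1}\right\}.$$

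The coefficient of $\sigma_1^i\sigma_2^j/(i!\,j!)$ in the braces is the $(i,j)$ entry of (6). The change of variable and the prefactor act on sections by triangular congruences. ∎

### 2.2. A differential equation

The germ of $z^a$ satisfies a linear differential equation whose form is preserved by (7). In the language of [9], each step is a Schlesinger transformation. Set

$$b=a-\tfrac12,\qquad \nu=\big(\tfrac13b^2+\tfrac14\big)^{1/2},\qquad \partial=z\frac{d}{dz}=-(1-s^2)\frac d{ds},\qquad\mathcal N=\operatorname{diag}(-1,0,1).$$

**Proposition 2.** *If $p_0,\dots,p_{k-1}\neq0$, then $x=z^{-2b/3}x^{(k)}$ satisfies*

$$\partial x=(\mathcal M_k+ks^{-1}\mathcal N)x,\qquad \mathcal M_k=\begin{pmatrix}-\kappa_k/2&-r_k&-\ell_k\\ q_k&\kappa_k&r_k\\-h_k&-q_k&-\kappa_k/2\end{pmatrix},\tag{11}$$

*and $p_k=h_k/(2k+1)$. Here $\kappa_0=b/3$, $h_0=\ell_0=b/2$ and $q_0=-r_0=1/\sqrt8$. If $h_k\ne0$, then $\alpha_k=(2k+1)q_k/\{(k+1)h_k\}$ and*

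$$\begin{gathered}\ell_{k+1}=h_k,\qquad r_{k+1}=\frac{kq_k}{k+1},\qquad \kappa_{k+1}=\kappa_k-\frac{\alpha_kq_k}{k+1},\\ q_{k+1}=\alpha_k\big(\kappa_k+\tfrac12\kappa_{k+1}-\tfrac12\alpha_kq_k\big)-r_k.\end{gathered}\tag{12}$$

*For every such $k$, the characteristic polynomial of $\mathcal M_k+k\mathcal N$ is $\chi(\xi)=\xi^3-\nu^2\xi+2b^3/27-b/6$. Thus, omitting the subscript $k$,*

$$\chi(\xi)=(\xi-\kappa)\{(\xi+\tfrac12\kappa)^2-k^2-h\ell\}+2qr(\xi+\tfrac12\kappa)-r^2h-q^2\ell.\tag{13}$$

*Proof.* The case $k=0$ follows from $\partial f=bf+g/2$ and $\partial g=bg+f/2$. Given (11), the lowest order terms in its last two rows show that

$$\frac{x_2}{x_1}=-\frac{q_ks}{k+1}+O(s^2),\qquad \frac{x_3}{x_1}=\frac{h_ks}{2k+1}+O(s^2).$$

This identifies $p_k$ and $\alpha_k$.

Write $\mathcal A$ for the coefficient matrix in (11). The next germ has coefficient matrix $\mathcal A^+=G\mathcal AG^{-1}+(\partial G)G^{-1}$. Substituting the inverse of (7) into $\partial x_3$ and $-\partial x_2-\alpha\,\partial x_3$ shows that the first two rows of $\mathcal A^+$ have the required form, with entries (12).

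For the third row, put $\mathcal A^\dagger(s)=\mathcal J\mathcal A(-s)^\top\mathcal J$. We have $\mathcal A^\dagger=\mathcal A$, and $G^\dagger=G^{-1}$ by (8). Hence $(\mathcal A^+)^\dagger=\mathcal A^+$. This determines the $(3,2)$ and $(3,3)$ entries and shows that the $(3,1)$ entry is even in $s$. That entry is a polynomial of degree at most 2 in $1/s$, whose coefficient of $s^{-2}$ is $(h_k/p_k-2k-1)/p_k=0$. It is therefore constant.

Finally $\partial G=0$ at $s=1$, so $\mathcal A^+(1)$ is similar to $\mathcal A(1)$. ∎

**Proposition 3.** *If a coiflet of order $2n$ and delay $a$ exists, then $p_0,\dots,p_{n-1}>0$.*

*Proof. Step 1.* Write its filter as $m=\frac12(1+z)\tilde f+\frac12(1-z)\tilde g$, where $\tilde f$ and $\tilde g$ are polynomials in $w=z^2$, and form $\tilde x$ as in (10). By (4), $|\tilde f|^2+|\tilde g|^2=1$ on the circle. By (5), $\tilde x=x^{(0)}+O(s^{2n})$. If $w'$ corresponds to $t$, then

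$$K_{\tilde x}=(1+w)(1+w')\,\frac{1-\tilde f(w)\tilde f(w')-\tilde g(w)\tilde g(w')}{1-ww'}.$$

This polynomial kernel is positive semidefinite, because multiplication by the row $(\tilde f,\tilde g)$ is a contraction from $H^2\oplus H^2$ to $H^2$. Hence all its sections are positive semidefinite.

Suppose that $k<n$ and $p_0,\dots,p_{k-1}>0$. Each $G_j$ loses at most one power of $s$, so the first $k$ steps for $\tilde x$ use the same matrices $G_j$, and $\tilde x^{(k)}-x^{(k)}=O(s^{2n-k})=O(s^{k+2})$. By (9), the sections of $K_{\tilde x^{(k)}}$ are Schur complements of those of $K_{\tilde x}$, bordered by zeros. They are positive semidefinite, and so $p_k\ge0$.

*Step 2.* Suppose that $p_k=0$. A zero diagonal entry forces a zero row, so the coefficient of $t^k$ in $K_{\tilde x^{(k)}}$ vanishes identically. This coefficient is a nonzero multiple of $\tilde x_3^{(k)}(s)/s$. Thus $\tilde x_3^{(k)}\equiv0$, and the identity $[\tilde x^{(k)}(s),\tilde x^{(k)}(-s)]=0$ gives $\tilde x_2^{(k)}\equiv0$.

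It follows that $x_2^{(k)}$ and $x_3^{(k)}$ are $O(s^{k+2})$, so that $h_k=q_k=0$. The last two rows of (11) now involve only $x_2$ and $x_3$. Comparison of lowest order terms shows that they have no nonzero analytic solution vanishing at 0. Hence $x^{(k)}$ is a scalar function times $e_1$, and the ratios of components of $x^{(0)}$ are rational in $s$. This is false, since $g/f=(z-1)/(z+1)$. ∎

## 3. Constructing the filters

### 3.1. Rational filters

**Proposition 4.** *Suppose that the first $n$ pivots of a target $\mu$ are positive. Then there is a real rational function $m$, analytic on the closed unit disc, that satisfies (4) and $m=\mu+O((z-1)^{2n+1})$. In a neighbourhood of $z=1$, it depends continuously on finitely many Taylor coefficients of $\mu$.*

*Proof.* Let $y=G_0^{-1}\cdots G_{n-1}^{-1}e_1$, a real polynomial in $1/s$ that never vanishes. Applying (8) repeatedly with $t=\bar s$ gives

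$$\tfrac12|y_1+y_3|^2-\tfrac12|y_1-y_3|^2-|y_2|^2=[y,\bar y]\ge0\qquad\text{for }\operatorname{Re}s\ge0,\ s\neq0,$$

with equality on the imaginary axis. We may therefore write $y=\frac12(y_1+y_3)(1+\tilde f,\sqrt2\tilde g,1-\tilde f)$. Here $\tilde f$ and $\tilde g$ are rational in $z^2$, and $|\tilde f|^2+|\tilde g|^2\le1$ in the disc, with equality on the circle. Thus $m=\frac12(1+z)\tilde f+\frac12(1-z)\tilde g$ is analytic on the closed disc and satisfies the second part of (4).

Let $x$ be the germ of $\mu$. By (10), and (8) with $t=-s$,

$$(y_1+y_3)(1-m/\mu)=[y(s),x(-s)]=[e_1,x^{(n)}(-s)]=O(s^{n+1}).$$

The polynomial $s^ny$ equals $(p_0\cdots p_{n-1})^{-1}e_1$ at $s=0$, and its coefficients are continuous functions of the $p_k$ and $\alpha_k$. Both remaining assertions follow. ∎

### 3.2. Polynomial filters

Lawton [12] used degree theory to approximate conjugate quadrature filters by finite ones while preserving prescribed zeros. We also use a topological argument. The additional difficulty here is that negative powers of $z$ are forbidden.

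Put $\lambda=(1+z)/(1-z)$, so that $z\mapsto-z$ corresponds to $\lambda\mapsto1/\lambda$. For a finite multiset $Z=\{\lambda_i\}$ in the open right half-plane, closed under conjugation, let $\Pi_Z=\prod_i(\lambda-\lambda_i)/(\lambda+\lambda_i)$. With $t=\cot(\theta/2)$, define vectors $I(P)$ and $\Sigma(Z)$ in $\mathbb R^n$ by

$$I_j(P)=\frac{(-1)^j}{2\pi}\int_{-\infty}^\infty t^{2j}\log P(\theta)\,dt,\qquad \Sigma_j(Z)=-\frac2{2j+1}\sum_i\lambda_i^{2j+1},\qquad 0\le j<n.$$

Suppose that $m$ is real, rational and analytic on the closed disc, with $m(1)=1$ and $P(\theta)=|m(e^{i\theta})|^2=1+O(\theta^{2n})$. Let $Z$ list its zeros in the open disc, in the variable $\lambda$. Then $m/\Pi_Z$ is outer, and for $\lambda>0$ its logarithm is $(2\pi)^{-1}\int\lambda(\lambda^2+t^2)^{-1}\log P\,dt$. Expanding the Poisson kernel gives

$$\log m=\sum_{j<n}\{I_j(P)+\Sigma_j(Z)\}\lambda^{-2j-1}+O(\lambda^{-2n}).\tag{14}$$

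So $I(P)+\Sigma(Z)$ determines $m$ up to $O((z-1)^{2n})$.

*Proof of Theorem 1.* Necessity follows from Propositions 1 and 3. Suppose now that $H_n(a)$ is positive definite, and fix $M\geq R$.

*Step 1.* We first reserve $n$ adjustable zeros. Let $E_0=(\epsilon,2\epsilon,\dots,n\epsilon)$. For small $\epsilon>0$, the first $n$ pivots of the target $z^a/\Pi_{E_0}$ are positive. Proposition 4 supplies a rational filter $m_1$, with squared modulus $P$ and zeros $Z$, such that $m_1\Pi_{E_0}=z^a+O((z-1)^{2n})$. By the continuity assertion, $Z$ remains bounded as $\epsilon\to0$. Fix $\epsilon$ so that $|\lambda'\lambda''|<\frac12$ whenever $\lambda'\in E_0$ and $\lambda''\in Z\cup E_0$.

The Jacobian of $E\mapsto\Sigma(E)$ at $E_0\in\mathbb R^n$ is a nonzero multiple of a Vandermonde determinant in distinct points. By the inverse function theorem and Brouwer's theorem, there are an arbitrarily small closed ball $U$ about $E_0$ and a $\delta>0$ with the following property. For every continuous $\mathbf e:U\to\mathbb R^n$ with $|\mathbf e|\le\delta$, the equation $\Sigma(E)+\mathbf e(E)=\Sigma(E_0)$ has a solution in $U$.

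Multiply the points of $Z$ by a suitable real number close to 1, obtaining $Z'$. We can arrange that $|\Sigma(Z')-\Sigma(Z)|<\delta/3$, and that $\lambda'\lambda''\ne1$ for all $E\in U$ and all $\lambda',\lambda''\in Z'\cup E$, distinct or not.

*Step 2.* Let $P_0$ be the squared modulus of the Daubechies filter with $M$ vanishing moments. Its only zero is at $\pi$ and has order $2M$. Put $P_1=\omega P_0+(1-\omega)P$, where $\omega$ is continuous, even and $\pi$-periodic, with $0<\omega\le1$ and $\omega=1$ near 0. Since $\min(P_0,P)\le P_1\le1$, dominated convergence allows us to choose $\omega$ with $|I(P_1)-I(P)|<\delta/3$.

We have $P_1\ge c\cos^{2M}(\theta/2)$ for some $c>0$. Consequently, if $\|\gamma\|_\infty$ is small, then $P_1+\gamma\sin^{2M}\theta$ is positive except at $\pi$, and its value of $I$ is within $O(\|\gamma\|_\infty)$ of $I(P_1)$. The function $(P_1-P_0)/\sin^{2M}\theta$ is continuous and even, and changes sign under $\theta\mapsto\theta+\pi$. By Weierstrass's theorem, an arbitrarily small $\gamma$ therefore produces

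$$P_2=P_0+\sin^{2M}\theta\cdot(\text{an odd polynomial in }\cos\theta).$$

*Step 3.* We now insert the zeros. Let $Q_E(z)$ be the real monic polynomial, of degree $d$ say, whose zeros correspond to $Z'\cup E$. By Step 1, $Q_E(z)$ and $Q_E(-z)$ are coprime. Regard trigonometric polynomials as Laurent polynomials in $z=e^{i\theta}$. For odd $N$, we seek a real polynomial $V$ of degree less than $d$ such that $Q_E$ divides

$$P_E=P_2+\sin^{2M}\theta\,\{z^{-N}V(z^2)+z^NV(z^{-2})\}.$$

Both $z$ and $\sin^{2M}\theta$ are invertible in $\mathbb R[z]/(Q_E)$, and the requirement there reads

$$V(z^2)+z^{2N}V(z^{-2})=-z^NP_2/\sin^{2M}\theta.$$

The map $V\mapsto V(z^2)$ into this algebra is bijective. Indeed, if $Q_E(z)$ divides $V(z^2)$, then so does $Q_E(z)Q_E(-z)$, which has degree $2d$. Also $z^N\to0$ in the algebra, uniformly for $E\in U$, because the zeros of $Q_E$ stay in a compact subset of the open disc. For large $N$ there is therefore a unique solution $V$, continuous in $E$ and uniformly small.

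With suitable choices of $P_2$ and $N$, the polynomial $P_E$ is positive on the circle except for a zero of order $2M$ at $\pi$. It satisfies $P_E(\theta)+P_E(\theta+\pi)=1$. Moreover $I(P_E)$ is continuous in $E$ and lies within $2\delta/3$ of $I(P)$.

*Step 4.* By Step 1, there is an $E\in U$ such that

$$I(P_E)+\Sigma(Z')+\Sigma(E)=I(P)+\Sigma(Z)+\Sigma(E_0).$$

The Fejér–Riesz theorem gives $P_E=m_2(z)m_2(1/z)$, where $m_2$ is a real polynomial without zeros in the open disc and $m_2(1)=1$. As $Q_E$ divides $P_E$, the zeros of $m_2$ cancel the poles of $\Pi_{Z'\cup E}$. Hence $m=m_2\Pi_{Z'\cup E}$ is a polynomial. It satisfies (4), and its only zero on the circle is one of order $M$ at $-1$. By (14), $m=z^a+O((z-1)^{2n})$.

Finally, the even Taylor coefficients of $\log\{m(e^{i\theta})e^{-ia\theta}\}$ are real, while the real part of this function is $O(\theta^{2M})$. Its coefficient of $\theta^{2n}$ therefore vanishes too, which covers the case $R=2n+1$. ∎

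## 4. A recursion for the pivots

### 4.1. Exact identities

Assume that $b>0$. For as long as the pivots remain positive, put

$$v_k=q_k/\sqrt{h_k},\qquad \xi_k=\kappa_k-v_k^2,\qquad u_k=(\tfrac32\kappa_k-v_k^2)v_k-r_k\sqrt{h_k}.$$

The initial values are

$$v_0=\frac1{2\sqrt b},\qquad \xi_0=\frac b3-\frac1{4b},\qquad u_0=\frac{\sqrt b}2\Big(1-\frac1{4b^2}\Big).$$

When discussing the step from $k-1$ to $k$, we abbreviate

$$(\xi,u)=(\xi_{k-1},u_{k-1}),\qquad(\xi',u',v,\kappa)=(\xi_k,u_k,v_k,\kappa_k),$$

$$\zeta=\frac{k-1}kv_{k-1},\qquad\sigma=\frac{3\xi+\zeta^2}2,\qquad\Delta=\nu^2-k^2-3\xi^2.$$

Since $\alpha_{k-1}\sqrt{h_{k-1}}=v_{k-1}+\zeta$, formulae (12) become $r_k=\zeta\sqrt{h_{k-1}}$, $\kappa=\xi+\zeta^2$ and $q_k\sqrt{h_{k-1}}=\sigma\zeta+u$. The linear coefficient in (13) then gives

$$X:=h_{k-1}h_k=\sigma^2+2\zeta u+\Delta.\tag{15}$$

Thus $p_k>0$ exactly when $X>0$. In that case, with $\rho=\sqrt X$,

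$$v=(\sigma\zeta+u)/\rho,\qquad\xi'=\xi+\zeta^2-v^2,\qquad u'=(\sigma+\zeta^2-v^2)v-\rho\zeta.\tag{16}$$

**Remark 2.** Equations (15) and (16) decide the criterion of Theorem 1 in $O(R)$ arithmetic operations and square roots.

Evaluating (13) at $\xi_k$ gives $\chi(\xi_k)=k^2v_k^2-u_k^2$. Using this at both ends of the step,

$$k^2\kappa-\chi(0)=u^2+\xi^3-(\nu^2-k^2)\xi=u'^2+\xi'^3-(\nu^2-k^2)\xi'.\tag{17}$$

Define

$$A=\rho+\sigma-v(v+\zeta),\qquad\Lambda=\frac A{v+\zeta},\qquad Y=\xi^2+\xi\xi'+\xi'^2-(\nu^2-k^2).$$

We shall always have $v+\zeta>0$. From (16), $u+u'=A(v-\zeta)$ and $u'-u=A'(v+\zeta)$, where $A'=\sigma-\rho-v(v-\zeta)$. Substituting $u=\rho v-\sigma\zeta$ in (15) shows that $AA'=(\sigma-v^2)^2-(\rho-v\zeta)^2=Y$. Hence

$$A(v-\zeta)=u+u',\qquad\Lambda(\xi'-\xi)=-(u+u'),\qquad\Lambda(u'-u)=Y.\tag{18}$$

From now on $a\to\infty$, so that $b=\sqrt3\,\nu+O(\nu^{-1})$. We shall repeatedly use the following consequence of (15) and (16). If $\sigma\asymp\nu$, $0\le\zeta=O(\sqrt\nu)$, $u=o(\nu^{3/2})$ and $\Delta=o(\nu^2)$, then $X>0$ and

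$$v-\zeta=O\Big(\frac{|u|}\nu+\frac{\zeta|\Delta|}{\nu^2}\Big),\qquad A=3\xi-\zeta^2+O\Big(\frac{\zeta|u|+|\Delta|}\nu+\frac{u^2}{\nu^2}\Big).\tag{19}$$

### 4.2. Following the recursion

Equations (17) and (18) describe an oscillator in the potential $\xi^3-(\nu^2-k^2)\xi$. For $k<\nu$ this potential has a well at

$$\beta=\beta_k=\{(\nu^2-k^2)/3\}^{1/2}.$$

The well disappears at $k=\nu\sim a/\sqrt3$, which is the source of the leading constant in (3). We show that the orbit stays near the bottom of the well almost until then.

**Proposition 5.** *There are constants $C$ and $C_0$ such that, for all large $\nu$, we have $p_k>0$ and $v_k>0$ whenever $k\le\nu-C_0\nu^{1/5}$. If in addition $k\ge\nu/2$, then*

$$|u_k|+\beta_k^{1/2}|\xi_k-\beta_k|\le C(\nu^{3/4}+\nu^{3/2}/\beta_k).\tag{20}$$

*Proof. Step 0.* We begin with an energy inequality. Introduce the comparison values

$$\bar\xi_k=\Big(\beta^2-\frac k3\Big)^{1/2},\qquad\bar\zeta=\frac{k\sqrt{2\beta_0+\beta}}{3(\beta_0+\beta)},\qquad\bar\Lambda=\frac{3\beta-\bar\zeta^2}{2\bar\zeta},$$

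$$\bar u_k=\frac{k\bar\Lambda}{6\beta}=\frac{5\beta^2+5\beta_0\beta-\beta_0^2}{6\beta\sqrt{2\beta_0+\beta}},$$

and put

$$F_k=(u_k-\bar u_k)^2+(\xi_k-\bar\xi_k)^2(\xi_k+2\bar\xi_k).$$

By (17), the quantity $W=u^2+(\xi-\beta)^2(\xi+2\beta)$ is unchanged when $(\xi,u)$ is replaced by $(\xi',u')$. Since $k^2(\beta+\bar\zeta^2)=2(\beta_0^3-\beta^3)$ and $\chi(0)=2\beta_0^3-b/4+O(\nu^{-1})$, it also follows that

$$\kappa=\beta+\bar\zeta^2+k^{-2}\{W-b/4+O(\nu^{-1})\}.\tag{21}$$

Write $\delta_k=\bar u_k-\bar u_{k-1}=O(k\nu^{3/2}/\beta^3)$. As $\bar\xi_{k-1}^2=\beta^2+k/3$, identity (17) yields

$$F_k-F_{k-1}=k(\xi+\xi')+2(\bar\xi_k^3-\bar\xi_{k-1}^3)-2\bar u_k(u'-u)-2\delta_k(u-\bar u_{k-1})+\delta_k^2.$$

Here $2(\bar\xi_k^3-\bar\xi_{k-1}^3)=-2k\beta+O(k^3/\beta^3)$. Furthermore,

$$\Lambda(u'-u)=Y\ge\tfrac34(\xi+\xi')^2-3\beta^2\ge3\beta(\xi+\xi'-2\beta).$$

Provided that $\xi>0$, we conclude that

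$$F_k\le\Big(F_{k-1}^{1/2}+\frac{Ck\nu^{3/2}}{\beta^3}\Big)^2+\frac{Ck^3}{\beta^3}+\frac k{3\beta}(\Lambda-\bar\Lambda)(u'-u).\tag{22}$$

*Step 1.* Fix $K\ge1$ and consider $k\le K\sqrt\nu$. Constants in this step may depend on $K$. Let

$$D_k=\nu^{-1}+\max_{j\le k}\big(|\xi_j-\bar\xi_j|+|u_j/\sqrt b-\tfrac12|\big),$$

so that $D_0=O(\nu^{-1})$. Suppose that $D_{k-1}\le1$, and that $p_j>0$ and $0<v_j\le2K$ for $j<k$. At each step up to and including the $k$th, (19) gives $X>0$, $v-\zeta=O(\nu^{-1/2})$ and $A=b+O(1)$. Then (16) and (18) give $D_k\le2$.

The first identity in (18) now reads

$$jv_j-(j-1)v_{j-1}=jb^{-1/2}\{1+O(D_k)\},\qquad j\le k.$$

Summing, we find that $v=\frac12(k+1)b^{-1/2}\{1+O(D_k)\}$ and $v+\zeta=kb^{-1/2}\{1+O(D_k)\}$. Also $Y=3\beta(\xi+\xi'-2\beta)+O(1)=O(\nu D_k)$. The other two identities in (18) give

$$\xi'-\xi=-\frac kb\{1+O(D_k)\},\qquad\frac{u'-u}{\sqrt b}=O\Big(\frac{kD_k}\nu\Big).$$

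Since $\bar\xi_k-\bar\xi_{k-1}=-(k/b)\{1+O(\nu^{-1})\}$, we obtain $D_k\le D_{k-1}+CkD_k/\nu$. Hence $D_k=O(\nu^{-1})$, which restores the inductive hypotheses. As $\bar u_k=\frac12\sqrt b+O(\nu^{-1/2})$, we have $F_k=O(\nu^{-1})$ throughout this range.

*Step 2.* We claim that $K$ and $\epsilon\in(0,\frac12)$ can be chosen so that, for $\lfloor K\sqrt\nu\rfloor\le k\le\epsilon\nu$, the numbers $p_k,v_k,\xi_k$ are positive and

$$F_k\le\Phi_k:=C_1k^5\nu^{-7/2}.$$

Here $C_1=C_1(K)\ge1$ is chosen by Step 1 to start the induction. In this step the constants in $O(\cdot)$ are absolute. The symbol $\eta$ denotes any quantity that can be made uniformly small by taking $K$ large and $\epsilon$ small, and then $\nu$ large.

Put $T=k^2/b$ and $d=(\Phi_{k-1}/b)^{1/2}$. Then

$$1/T=\eta,\qquad T/\nu=\eta,\qquad d/T=\eta,\qquad T/\nu=\eta d,\qquad\bar\zeta^2=(1+\eta)T/4.$$

Since $\bar u_{k-1}=\frac12\sqrt b\{1+O(T/\nu)\}$, the inductive hypothesis gives $u=\frac12\sqrt b\{1+O(d)\}$ and $\xi-\beta=O(d+k/\nu)$. Hence $W=b/4+O(\nu d+\nu d^2)$. By (21), $\kappa=\beta+\bar\zeta^2+\eta d$, and so $\zeta^2=(1+\eta)T/4$. Now (19) shows that $X>0$ and

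$$v-\zeta=O((1+d)/\sqrt\nu),\qquad A=3\beta-\bar\zeta^2+O(1+d),\qquad\xi'-\xi=O(1+d).$$

In particular $v$ and $\xi'$ are positive.

Let $e=\xi+\xi'-2\beta$, which is $\eta T$. Using $(1+d)^2/\nu=\eta d$, we have $Y=3\beta(e+\eta d)$ and

$$(v+\zeta)^2=4\kappa-2(\xi+\xi')-(v-\zeta)^2=4\bar\zeta^2-2e+\eta d.$$

Also $(3\beta-\bar\zeta^2)/A=1+\eta d/T$. Therefore $1-\bar\Lambda/\Lambda=\{(1+\eta)e+\eta d\}/T$. The last term of (22) is thus

$$\frac k{3\beta}\Big(1-\frac{\bar\Lambda}\Lambda\Big)Y\le\frac bk\{(1+\eta)e^2+\eta d^2\}\le\frac{2+\eta}k(\Phi_{k-1}+F_k).$$

For the second inequality we used $e=(\xi-\bar\xi_{k-1})+(\xi'-\bar\xi_k)+\eta d$, together with $b(\xi_j-\bar\xi_j)^2\le(1+\eta)F_j$ for $j=k-1,k$.

Because $T/\nu=\eta d$, the other error terms in (22) contribute $\eta\Phi_{k-1}/k$. Hence $F_k\le\{1+(4+\eta)/k\}\Phi_{k-1}\le\Phi_k$, as claimed. Fix $K$ and $\epsilon$ accordingly. At the end of this range $F_k=O(\nu^{3/2})$.

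*Step 3.* Let $\epsilon\nu<k\le\nu-C_0\nu^{1/5}$. Constants may now depend on $K$ and $\epsilon$, but not on $C_0$. Put $\Psi_k=\max(F_k,\nu^3/\beta_k^2)$. Assume inductively that $\xi,\zeta>0$ and that $\Psi=\Psi_{k-1}\le\min(c\beta^3,\nu^2)$, where $c$ is a small constant. Then

$$u=O(\sqrt\Psi),\qquad\xi-\beta=O(\sqrt{\Psi/\beta}),\qquad W=O(\Psi),\qquad\Delta=O(\sqrt{\beta\Psi}).$$

Here $1\le\sqrt{\Psi/\beta}\le\nu^{2/3}$ and $\bar\zeta^2\asymp\nu$. By (21), $\zeta^2=\bar\zeta^2+O(\sqrt{\Psi/\beta})$. From (19) we obtain $X>0$ and

$$v-\zeta=O(\sqrt\Psi/\nu),\qquad\xi'-\beta=O(\sqrt{\Psi/\beta}),\qquad\Lambda-\bar\Lambda=O\big(\sqrt{\Psi/(\beta\nu)}\big).$$

Thus $v>0$, and $\xi'>0$ if $c$ is small enough.

We also have $u'-u=O(\sqrt{\beta\Psi/\nu})$. When $\beta\le\beta_0/10$, this follows from (18), since then $|\Lambda|\asymp\sqrt\nu$ and $Y=O(\sqrt{\beta\Psi})$. Otherwise it follows from $u^2,u'^2\le W$.

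The last two terms of (22) are consequently $O(\Psi/\beta)$. The increment of $\nu^{3/2}/\beta_k$ is $O(\nu^{5/2}/\beta_k^3)$, so

$$\Psi_k^{1/2}\le(1+C/\beta_k)\Psi_{k-1}^{1/2}+C\nu^{5/2}/\beta_k^3.$$

Now $\sum_{j\le k}\beta_j^{-1}=O(1)$ and $\sum_{j\le k}\beta_j^{-3}=O(1/(\nu\beta_k))$. Therefore

$$\Psi_k^{1/2}\le C(\nu^{3/4}+\nu^{3/2}/\beta_k).$$

As $\beta_k^2\ge C_0\nu^{6/5}/3$, this restores the inductive hypothesis when $C_0$ is large. It also gives (20), because $\bar u_k$ and $\beta_k^{1/2}(\bar\xi_k-\beta_k)$ are $O(\nu^{3/2}/\beta_k)$. ∎

## 5. The least delay

The first Painlevé equation

$$y''+6y^2=\tau\tag{23}$$

is known to govern slow passage through the disappearance of a potential well [8]. It also arises as a scaling limit of recursions for Hankel determinants [7]. We need the following facts about it; see [11] and [1, Section 2].

There is exactly one solution with $y=\sqrt{\tau/6}+o(\tau^{-1/8})$ as $\tau\to+\infty$, called the *tritronquée* solution. It is real and regular on $(-\tau_*,\infty)$, and has a double pole at $-\tau_*$ with leading term $-(\tau+\tau_*)^{-2}$. The bounds proved in [1, Theorem 2.3] give $|\tau_*-2.38417|<10^{-5}$.

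Let $n(a)$ be the supremum of those $n$ for which $H_n(a)$ is positive definite, with $n(a)=0$ if there are none.

**Theorem 2.** *As $a\to\infty$ through real values,*

$$n(a)=\frac a{\sqrt3}+(\tau_*+o(1))\Big(\frac a{432\sqrt3}\Big)^{1/5}.\tag{24}$$

*Put $c_*=\sqrt3\,\tau_*/864^{1/5}=1.068\ldots$. For every $\epsilon>0$ and all sufficiently large $R$, a coiflet of order $R$ and delay $a$, as defined in Section 2,*

(i) *exists for every $a\ge\frac{\sqrt3}2R-(c_*-\epsilon)R^{1/5}$;*

(ii) *exists for no $a\le\frac{\sqrt3}2R-(c_*+\epsilon)R^{1/5}$.*

*Proof. Step 1.* Put $L=(\nu/432)^{1/5}$ and $\Gamma=24\sqrt3L^3$, and rescale by

$$\tau_k=(\nu-k)/L,\qquad\xi_k=\Gamma y_k,\qquad u_k=-\tfrac12\Gamma^{3/2}\dot y_k.$$

Suppose that $\zeta>0$ and that $(\tau_{k-1},y_{k-1},\dot y_{k-1})$ lies in a fixed bounded set. By (17), $\kappa\sim2\nu/\sqrt{27}=4\Gamma L^2$, and so $\zeta^2\sim4\Gamma L^2$. Then (19) gives $X>0$, $v\sim\zeta$, $\xi'-\xi=O(\nu^{2/5})$ and $\Lambda\sim-\Gamma^{1/2}L$. Since $2(\nu^2-k^2)/\Gamma^2=\tau_k+o(1)$, equations (18) become

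$$\frac{y_k-y_{k-1}}{\tau_k-\tau_{k-1}}=\dot y_{k-1}+o(1),\qquad\frac{\dot y_k-\dot y_{k-1}}{\tau_k-\tau_{k-1}}=\tau_{k-1}-6y_{k-1}^2+o(1),\tag{25}$$

uniformly on that set. This is Euler's scheme for (23), with step length $1/L$ and a vanishing perturbation.

Let $\tau^\circ=432^{1/5}C_0+1$. On each bounded subset of $[\tau^\circ,\infty)$, Proposition 5 gives

$$|\dot y_k|+\tau_k^{1/4}\big|y_k-\sqrt{\tau_k/6}\big|\le C\tau_k^{-1/2}+o(1),$$

with $C$ independent of the subset. By (25) and the Arzelà–Ascoli theorem, every sequence $\nu\to\infty$ has a subsequence along which the interpolated orbit converges locally uniformly on $[\tau^\circ,\infty)$. The limit solves (23) and equals $\sqrt{\tau/6}+O(\tau^{-3/4})$, so it is the tritronquée solution.

Gronwall's inequality applied to (25) extends the convergence to each compact subset of $(-\tau_*,\infty)$. The pivots remain positive there, and hence $n(a)\ge\nu+(\tau_*-o(1))L$.

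*Step 2.* We show that positivity fails shortly after the orbit approaches the pole. Fix a small $\delta>0$, and choose $k_0$ so that $\tau_{k_0}\to-\tau_*+\delta$. By the form of the pole, for large $\nu$ we have $|\xi_{k_0}|\ge\Gamma/(2\delta^2)$, and the conditions

$$k\ge\nu,\qquad v_k>0,\qquad\xi_k<0,\qquad u_k\le-(|\xi_k|^3/2)^{1/2}\tag{26}$$

hold at $k=k_0$.

Suppose that (26) holds at $k-1$ and that $p_k>0$. By (15),

$$0<X\le\sigma^2-2\zeta|u|-3\xi^2.$$

Since $\sigma\ge3\xi/2$, this forces $\sigma>0$. Now $\sigma=\xi+\kappa/2$, and the $\kappa_j$ are nonincreasing by (12). Thus $|\xi|<\kappa/2\le b/6$.

Next, $2\zeta|u|<\sigma^2\le\sigma\zeta^2/2$. It follows that $\sigma\zeta+u>0$ and

$$(\sigma\zeta+u)^2>\zeta^2(\sigma^2-\zeta|u|)\ge\zeta^2X.$$

Hence $v>\zeta$ and $\xi'<\xi$. Also $-v(v+\zeta)\le A\le2\sigma-2\zeta^2<0$, so that $-v\le\Lambda<0$. As $Y>0$, (18) gives $u'<u$, while (17) gives $u'^2-u^2\ge|\xi'|^3-|\xi|^3$. So (26) holds at $k$.

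If $p_{k+1}>0$ as well, the same argument gives $|\xi'|<b/6$, and therefore $v^2=\kappa-\xi'\le b/2$. By (18),

$$|\xi'|-|\xi|\ge|u'|/v\ge|\xi'|^{3/2}/\sqrt b,\qquad\text{whence}\qquad|\xi|^{-1/2}-|\xi'|^{-1/2}\ge\frac1{2\sqrt b}.$$

This can happen at most $2(b/|\xi_{k_0}|)^{1/2}=O(\delta L)$ times. Thus $n(a)\le k_0+2+O(\delta L)$. Since $\delta$ is arbitrary and $\nu=a/\sqrt3+O(1)$, (24) follows.

*Step 3.* Multiplying a filter by $z$ increases its delay by 1, so Theorem 1 gives $n(a)\le n(a+1)$. Together with (24), this shows that $n(a)$ is bounded on every half-line $(-\infty,a_0]$. Assertions (i) and (ii) now follow by inserting (24) into the existence condition $n(a)\ge\lfloor R/2\rfloor$. ∎

**Remark 3.** In the notation of [10], part (ii) gives $S-1\ge\frac{\sqrt3}2R-(c_*+o(1))R^{1/5}$ for every real coiflet, even if the support may extend arbitrarily far to the right. Part (i) includes integer delays, so with that freedom the bound is attained without shifting the sampling grid. When $a<R$, a preconditioner exact on polynomials of degree below $R$ must still read at least $R$ samples. Some of these will then also serve as interior coefficients.
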